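# MMD-Descent Also Suffers from the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the maximum mean discrepancy (MMD) to a target has been put forward as a particle method that stays accurate in high dimensions, where Stein variational gradient descent collapses. We show that with the Gaussian RBF kernel it is biased as well, and that the bias persists at every polynomial order of the number of particles. For Gaussian scale mixtures, such as the multivariate Student $t$, and $d^r\ll n\ll d^{r+1}$ particles, we derive the exact limiting distribution of the norms of every near-optimal configuration. It solves a one-dimensional moment problem and has at most $r+2$ atoms. If the target's scale has a continuous distribution, some ball therefore receives a probability that is wrong by at least $1/(2r+4)$. In any dimension, $O(r^2)$ independent samples do better. The bias disappears when $\log n/\log d\to\infty$. For $n<d$ we also prove bias at all stable fixed points of the algorithm, including exact variance collapse on anisotropic Gaussians.

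## 1. Introduction

Stein variational gradient descent (SVGD) (Liu and Wang, 2016) underestimates variances in high dimensions. To explain this, Ba et al. (2019) compared it with *MMD-descent*, which moves $n$ particles down the gradient of their MMD to the target. The two updates share their repulsive force. Assuming that the converged particles are nearly orthogonal and have nearly equal norms, Ba et al. found that MMD-descent recovers the variance of a unit Gaussian while SVGD does not. They concluded that the curse of dimensionality is specific to SVGD.

Whether this holds beyond the unit Gaussian matters for more than one algorithm. Kernel herding (Chen et al., 2010), MMD flows (Arbel et al., 2019) and kernel thinning (Dwivedi and Mackey, 2021) all rest on the premise that a smaller MMD means a better sample.

We show that the premise fails in high dimensions. With polynomially many particles, the kernel constrains only finitely many moments of the particle norms. The optimizer uses the remaining freedom to reduce the interaction of each particle with itself, and this drives the particles onto finitely many spheres. We determine the limiting radii and the mass on each sphere. A configuration with the correct, continuous distribution of norms is strictly suboptimal, so better optimization cannot remove the bias. We then analyze the stable fixed points for $n<d$, with no assumption on their correlations or norms.

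## 2. Connecting MMD-Descent and a Moment Problem

For particles $X=\{x_i\}_{i=1}^n\subset\mathbb R^d$ with empirical measure $q$, MMD-descent is gradient descent on
$$\mathrm{MMD}^2(q,p)=\iint k\,d(q-p)\,d(q-p).$$

**Assumption A1.** The target $p=p_\mu$ is the law of $\sqrt S\,\Sigma^{1/2}Z$, where $Z\sim\mathcal N(0,I_d)$ and $S\sim\mu$ are independent. The law $\mu\ne\delta_0$ on $[0,\infty)$ is fixed, $\operatorname{tr}\Sigma=d$, and $\|\Sigma\|$ is bounded uniformly in $d$. The kernel is $k(x,y)=\exp(-\|x-y\|^2/(2d))$.

Any bandwidth $\sigma^2=hd$ with fixed $h>0$ is covered, by rescaling and replacing $S$ with $S/h$. A constant $S$ gives a Gaussian, and an inverse-gamma $S$ gives a Student $t$.

All limits are taken as $d\to\infty$. We call a sequence of configurations *near-optimal* if its squared MMD is within $o(1/n)$ of the infimum over all $n$-point configurations. The *radial profile* of $X$ is
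$$\nu_X=\frac1n\sum_{i=1}^n\delta_{\|x_i\|^2/d},$$
viewed as a measure on the compact interval $[0,\infty]$. Under the target, $\|x\|^2/d$ converges in law to $\mu$. An accurate method should therefore have $\nu_X\to\mu$.

**The moment problem.** For an integer $r\ge0$, let
$$R_r(u)=1-e^{-u}\sum_{m=0}^{2r+1}\frac{u^m}{m!},\qquad f_j(u)=u^je^{-u/2},$$
with $R_r(\infty)=1$ and $f_j(\infty)=0$. Over probability measures $\nu$ on $[0,\infty]$, consider
$$\text{minimize }\int R_r\,d\nu\quad\text{subject to}\quad\int f_j\,d\nu=\int f_j\,d\mu,\quad 0\le j\le r.\tag{1}$$

**Proposition 1** *Problem (1) has a unique solution $\mu_r$, and $\mu_r$ is supported on at most $r+2$ points. With $u_*=-2\log\mathbb E e^{-S/2}$,*
$$\mu_0=\begin{cases}\delta_{u_*},&u_*\le1,\\ e^{(1-u_*)/2}\,\delta_1+\big(1-e^{(1-u_*)/2}\big)\,\delta_\infty,&u_*>1.\end{cases}$$

## 3. Understanding the Bias of MMD-Descent

**Blindness and Self-interaction.** The constraints and the objective of (1) have different origins. The kernel detects an error in $\int f_j\,d\nu$ at order $d^{-j}$ in squared MMD, so an error budget of order $1/n$ enforces the constraints with $d^j\ll n$. Meanwhile, the Taylor terms of the kernel of degree at most $2r+1$ can be cancelled between particles once $n\gg d^r$. The remaining terms cannot be cancelled while $n\ll d^{r+1}$. They cost $R_r(u)/n^2$ for each particle of squared norm $ud$. Our main result says that these two effects determine the limit exactly.

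**Theorem 2** *Assume A1, and let $n/d^r\to\infty$ and $n/d^{r+1}\to0$. Then every near-optimal sequence satisfies*
$$\nu_X\to\mu_r\ \text{ weakly},\qquad n\,\mathrm{MMD}^2(q,p)\to\int R_r\,d\mu_r.$$

**The Curse of Dimensionality.** Let $\mathrm{Err}(X)=\sup_B|q(B)-p(B)|$, where $B$ ranges over balls centered at the origin. For an isotropic Student $t$, these are the highest-density credible regions. Independent samples have $\mathbb E\,\mathrm{Err}=O(n^{-1/2})$ in every dimension, by the Dvoretzky–Kiefer–Wolfowitz inequality.

**Corollary 3** *Assume A1, let $\mu$ have no atoms, and consider any near-optimal sequence.*

*(a) If $d^r\ll n\ll d^{r+1}$, then $\liminf\mathrm{Err}(X)\ge 1/(2r+4)$.*

*(b) In the same regime, project the particles on $\xi/\sqrt d$, with $\xi\sim\mathcal N(0,I_d)$. Their empirical law converges vaguely, in probability, to the finite mixture $\int_{[0,\infty)}\mathcal N(0,u)\,\mu_r(du)$. This differs from the target's limiting marginal $\int\mathcal N(0,s)\,\mu(ds)$.*

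*(c) If $\log n/\log d\to\infty$, then $\mathrm{Err}(X)\to0$.*

For a fixed Student $t$ and any fixed $h$, the optimal configuration of $n=\lfloor d^\alpha\rfloor$ particles is thus inconsistent for every non-integer $\alpha>0$. Its error can be at most $\varepsilon$ only if $\alpha>1/(2\varepsilon)-2$.

The unit Gaussian with $\sigma^2=d$ turns out to be a boundary case. Take $1\ll n\ll d$ and $\sigma^2=hd$. By Proposition 1, the optimal norms are correct if and only if $h\ge1$. For $h<1$, a fraction $1-e^{(1-1/h)/2}$ of the particles has $\|x_i\|^2/d\to\infty$, and the dimension-averaged variance diverges.

**Bias at Stable Fixed Points.** Call $X$ *stable* if the gradient of $\mathrm{MMD}^2$ vanishes at $X$ and its Hessian is positive semidefinite. For small step sizes and almost every initialization, MMD-descent can converge only to a stable point (Lee et al., 2019).

**Theorem 4** *Assume A1 and $n<d$.*

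*(a) At every stable point, all particles are orthogonal to each eigenvector of $\Sigma$ whose eigenvalue is smaller than the $(n+1)$-th largest.*

*(b) Let $\Sigma=I_d$ and $n/d\to\gamma\in(0,1)$, and set $\kappa=\frac\gamma2\,\mathbb E[Se^{-S/2}]$. Stable points exist, and along any sequence of them $\max_i\|x_i\|^2/d$ is bounded. Every limit $\nu$ of their profiles satisfies $\int e^{-u/2}d\nu=\mathbb Ee^{-S/2}$ and is supported on one level set of*
$$\Psi(u)=ue^{-u/2}+\kappa u.$$
*In particular, $\nu$ has at most three support points. If $\kappa\ge e^{-2}$, the dimension-averaged variance satisfies*
$$v^{\mathrm{MMD}}\to-2\log\mathbb Ee^{-S/2}.$$

By (a), on a Gaussian with distinct eigenvalues, MMD-descent reports a variance of exactly zero in at least $d-n-1$ principal directions.

For $S=1$ and $\gamma\ge2e^{-3/2}$, part (b) proves the value $v^{\mathrm{MMD}}\to1$ of Ba et al. (2019) at bandwidth $\sigma^2=d$, with stability replacing their geometric assumptions. For every non-constant $S$, Jensen's inequality shows that the limiting value is too small. For example, if $S$ is uniform on $\{1,9\}$ and $\gamma\ge0.77$, the limit is about $2.35$, while the true variance is $5$.

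**Removing the Radial Bias.** Consider the kernels
$$k_\pi(x,y)=\int e^{-\theta\|x-y\|^2/(2d)}\,\pi(d\theta),$$
where $\pi$ is a fixed probability measure on $(0,\infty)$. Summing finitely many bandwidths leaves the radial bias in place, but a continuum of bandwidths removes it.

**Proposition 5** *Let the target be as in A1, and consider a sequence that is near-optimal for $k_\pi$.*

*(a) If $\pi$ is supported on $H$ points and $d^r\ll n\ll d^{r+1}$, every limit of $\nu_X$ is supported on at most $3H(r+1)+1$ points.*

*(b) If $\pi$ has a density, as for the inverse multiquadric kernel, then $\nu_X\to\mu$ whenever $n\to\infty$.*

**Scope.** Theorem 2 concerns the optimum of the objective. We do not prove that gradient descent from a random start reaches it. The critical scalings $n\asymp d^r$ are treated only through Theorem 4.

## References

N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.*, 1994.

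N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

N. Alon and N. Kahale. Approximating the independence number via the $\vartheta$-function. *Math. Program.*, 1998.

M. Arbel, A. Korba, A. Salim, and A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

J. Ba, M. A. Erdogdu, M. Ghassemi, T. Suzuki, D. Wu, S. Sun, and T. Zhang. Towards characterizing the high-dimensional bias of kernel-based particle inference algorithms. *AABI*, 2019.

J. Ba et al. Understanding the variance collapse of SVGD in high dimensions. *ICLR*, 2022.

P. Boyvalenkov, P. Dragnev, D. Hardin, E. Saff, and M. Stoyanova. Universal lower bounds for potential energy of spherical codes. arXiv:1503.07228, 2015.

S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.

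Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. *UAI*, 2010.

Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, and C. J. Oates. Stationary MMD points. arXiv:2505.20754, 2025.

H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 2007.

F. Colasanto, M. Focardi, M. Fornasier, and F. Mattesini. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497, 2026.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.

T. Dillon. Fixed-strength spherical designs. arXiv:2502.06002, 2025.

R. Dwivedi and L. Mackey. Kernel thinning. *COLT*, 2021.

S. Karlin and W. Studden. *Tchebycheff Systems*. Wiley, 1966.

G. Kuperberg. Numerical cubature using error-correcting codes. *SIAM J. Numer. Anal.*, 2006.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

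R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, 1997.

Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

S. Mak and V. R. Joseph. Support points. *Ann. Statist.*, 2018.

A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.*, 1997.

A. Ramdas, S. Reddi, B. Póczos, A. Singh, and L. Wasserman. On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. *AAAI*, 2015.

L. Xu, A. Korba, and D. Slepčev. Accurate quantization of measures via interacting particle-based optimization. *ICML*, 2022.

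J. Yan and X. Zhang. Kernel two-sample tests in high dimension: Interplay between moment discrepancy and dimension-and-sample orders. arXiv:2201.00073, 2022.

## Appendix A. Additional Information

### A.1. Background on Finite Fields

Let $Q$ be a power of two, let $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$ be the trace, and put $h_m(z)=(z,z^3,\dots,z^{2m-1})\in\mathbb F_Q^m$. We use two classical facts.

**BCH bound** (MacWilliams and Sloane, 1977). The sum of $h_m(z)$ over a nonempty set of at most $2m$ distinct nonzero elements $z$ is nonzero.

**Weil bound** (Lidl and Niederreiter, 1997, Theorem 5.38). If $f\in\mathbb F_Q[z]$ has odd degree, then
$$\Big|\sum_{z\in\mathbb F_Q}(-1)^{\operatorname{Tr}f(z)}\Big|\le(\deg f-1)\sqrt Q.$$

Every nontrivial additive character of $\mathbb F_Q^m$, evaluated at $h_m(z)$, equals $(-1)^{\operatorname{Tr}f(z)}$ for some $f$ of odd degree at most $2m-1$.

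### A.2. Related Works

**Particles that minimize MMD.** In fixed dimension, optimized particles are consistent and can beat independent sampling (Mak and Joseph, 2018; Xu et al., 2022; Colasanto et al., 2026). Chen et al. (2025) prove super-convergence of stationary points, and Logarajah et al. (2026) study the landscape with free weights. The closest high-dimensional analysis is that of Ba et al. (2019, 2022). We know of no earlier determination of the limiting distribution of optimal particles when $n$ is polynomial in $d$.

**Kernels in high dimensions.** Kernel tests are known to detect only low-order moments at polynomial sample sizes (Ramdas et al., 2015; Yan and Zhang, 2022), and Lemma 7 is an instance of this. Such results show that a wrong distribution can have small MMD. Theorem 2 shows that the optimizer strictly prefers a wrong one, and identifies it.

**Proof techniques.** Lemma 6 uses the positivity argument behind linear programming bounds for energy (Cohn and Kumar, 2007; Boyvalenkov et al., 2015). Lemma 8 combines BCH sample spaces (Alon et al., 1986) with the device of Alon (1994) and Alon and Kahale (1998) for excluding short odd cycles. Building cubature coordinates from several code bits follows Kuperberg (2006), and the variance calculation follows the gain coefficients of Owen (1997). We need only approximate designs; see Dillon (2025) for the gap between the known bounds on exact ones. Proposition 1 uses Chebyshev systems (Karlin and Studden, 1966). The transverse perturbation in Appendix C is familiar from Burer and Monteiro (2003).

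## Appendix B. Proof of Technical Results

From now on we divide all points by $\sqrt d$ and diagonalize $\Sigma/d=\operatorname{diag}(\ell_1\ge\dots\ge\ell_d)$. Then $k(x,y)=e^{-\|x-y\|^2/2}$, and $\nu_X$ is the empirical law of $u_i=\|x_i\|^2$. We have $\sum_a\ell_a=1$ and $\ell_1=O(1/d)$.

The target is the law of $\sqrt S\,G$ with $G\sim\mathcal N(0,\operatorname{diag}\ell)$. Since $\|G\|^2-1=\sum_a\ell_a(Z_a^2-1)$, the Marcinkiewicz–Zygmund inequality gives, for each fixed $m$,
$$\mathbb E(\|G\|^2-1)^{2m}=O(d^{-m}),\qquad \Pr(\|G\|^2<1/2)=O(d^{-m}).\tag{2}$$

### B.1. Proof of Proposition 1

The feasible set contains $\mu$ and is weakly compact, so a minimizer exists. As $\nu$ ranges over all probability measures on $[0,\infty]$, the vectors $\int(f_0,\dots,f_r,R_r)\,d\nu$ form a compact convex set. All minimizers give the same vector, and it is not an interior point. A supporting hyperplane at that vector yields a function
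$$g=cR_r+e^{-u/2}P(u)-\lambda\ge0\quad\text{on }[0,\infty],$$
with $\deg P\le r$ and $(c,P)\ne(0,0)$, whose zero set supports every minimizer.

We have
$$e^{u/2}g'(u)=\frac{c\,u^{2r+1}e^{-u/2}}{(2r+1)!}+P'(u)-\frac{P(u)}2.$$
If $c=0$, this has at most $r$ zeros. Otherwise its $(r+1)$-th derivative is $u^re^{-u/2}$ times a polynomial of degree $r+1$. By Rolle's theorem, $g'$ has at most $2r+2$ positive zeros in either case.

Suppose $g$ has $N$ zeros in $[0,\infty]$. At least $N-2$ of them are interior minima, and Rolle's theorem gives $N-1$ further zeros of $g'$ between them. Hence $2N-3\le2r+2$, so $N\le r+2$.

Again by Rolle's theorem, a nonzero combination of $1,f_0,\dots,f_r$ has at most $r+1$ zeros in $[0,\infty]$. These functions therefore interpolate arbitrary values on the zero set of $g$. The constraints then determine the minimizer.

For $r=0$, put $w=e^{-u/2}$. We minimize the mean of $\phi(w)=1-w^2+2w^2\log w$ given the mean of $w$. The ratio $(\phi(w)-1)/w$ is smallest at $w=e^{-1/2}$, and $\phi''=4(1+\log w)>0$ on $[e^{-1/2},1]$. So the convex envelope of $\phi$ is its chord on $[0,e^{-1/2}]$ and $\phi$ itself afterwards. This gives the formula for $\mu_0$. ∎

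### B.2. The Lower Bound

**Lemma 6** *Every configuration satisfies*
$$\Big|\int f_j(\|x\|^2)\,d(q-p)\Big|\le\sqrt{(2j)!\,d^j}\;\mathrm{MMD}(q,p),\tag{3}$$
$$\sqrt n\,\mathrm{MMD}(q,p)\ge\Big(\int R_r\,d\nu_X\Big)^{1/2}-O\Big(\sqrt{n/d^{r+1}}\Big).\tag{4}$$

**Proof.** Let $\varphi_m(x)=e^{-\|x\|^2/2}x^{\otimes m}/\sqrt{m!}$. Expanding $e^{x\cdot y}$ gives
$$\mathrm{MMD}^2(q,p)=\sum_{m\ge0}\Big\|\int\varphi_m\,d(q-p)\Big\|^2.$$
Pairing the term $m=2j$ with $I_d^{\otimes j}$, whose norm is $d^{j/2}$, proves (3).

The terms with $m\ge2r+2$ define a positive semidefinite kernel
$$k_>(x,y)=e^{-(\|x\|^2+\|y\|^2)/2}\,T(x\cdot y),\qquad T(\tau)=\sum_{m\ge2r+2}\frac{\tau^m}{m!}.$$
Write $\|\cdot\|_>$ for the corresponding seminorm on measures. Then
$$\mathrm{MMD}(q,p)\ge\|q\|_>-\|p\|_>.\tag{5}$$
Since $2r+2$ is even, the Lagrange remainder formula gives
$$0<T(\tau)\le\tau^{2r+2}e^{\max(\tau,0)}\qquad(\tau\ne0).$$
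We may therefore drop the off-diagonal terms of $\|q\|_>^2$, and obtain $\|q\|_>^2\ge n^{-1}\int R_r\,d\nu_X$.

To bound $\|p\|_>$, let $t$ be the cosine of the angle between nonzero $x$ and $y$. If $t\ge1/2$, then $k_>\le k\le1$. If $t<1/2$, then
$$k_>(x,y)\le t^{2r+2}\,(\|x\|\|y\|)^{2r+2}\,e^{-(\|x\|^2+\|y\|^2)/4}.$$
In both cases $k_>\le C_rt^{2r+2}$. The cosine does not depend on the scales, and $k_>$ vanishes if either point is zero. For independent copies $G,G'$, it follows that
$$\|p\|_>^2\le C_r\,\mathbb E(2G\cdot G')^{2r+2}+2C_r\Pr(\|G\|^2<1/2)=O(d^{-r-1}).$$
Here we used (2) and the fact that, given $G$, the variable $G\cdot G'$ is Gaussian with variance at most $\ell_1\|G\|^2$. This proves (4). ∎

### B.3. Targets That the Kernel Cannot Separate

For a law $\nu$ on $[0,\infty]$, let $p_\nu$ be the scale mixture obtained after moving any atom at $\infty$ to the point $s=d$. Any fixed positive multiple of $d$ would serve equally well.

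**Lemma 7** *If $\nu$ is feasible for (1), then $\mathrm{MMD}^2(p_\nu,p_\mu)=O(d^{-r-1})$.*

**Proof.** Let $\mathcal L(t)=\int_{[0,\infty)}e^{-st/2}\,d(\nu-\mu)(s)$. The constraints say that $\mathcal L^{(j)}(1)=0$ for $j\le r$. Also $|\mathcal L|\le1$, and $\mathcal L^{(r+1)}$ is bounded on $[1/2,\infty)$. Hence $|\mathcal L(t)|\le C_r|t-1|^{r+1}$ for all $t\ge0$.

We have $k(x,y)=\mathbb Ee^{i\xi\cdot(x-y)}$ with $\xi\sim\mathcal N(0,I_d)$. Let $U=\sum_a\ell_a\xi_a^2$, which has the law of $\|G\|^2$. Then
$$\mathrm{MMD}^2(p_\nu,p_\mu)=\mathbb E\big(\mathcal L(U)+\nu(\{\infty\})e^{-dU/2}\big)^2,$$
and (2) finishes the proof. ∎

### B.4. Cancelling the Low-degree Terms

For $y\in\{\pm1\}^J$ and $A\subseteq\{1,\dots,J\}$, write $\chi_A(y)=\prod_{l\in A}y(l)$.

**Lemma 8** *Fix $r\ge0$ and $\eta\in(0,1)$. For all large $J$, there are $n_0\le C_{r,\eta}J^r$ random vectors $y_i$, each uniform on $\{\pm1\}^J$, such that the sums $W_A=\sum_i\chi_A(y_i)$ are orthogonal in $L^2$ and*
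$$\mathbb EW_A^2\le\begin{cases}\eta\, n_0,&1\le|A|\le2r+1,\\(1+\eta)\,n_0,&|A|\ge2r+2.\end{cases}$$

**Proof.** For an exchangeable sequence $(v_l)$ in a finite vector space $\mathbb V$ over $\mathbb F_2$, define its *gain* by
$$\Gamma(m)=|\mathbb V|\Pr(v_1+\dots+v_m=0).$$
If the sequence is i.i.d., Fourier inversion gives $\Gamma(m)=\sum_\psi(\mathbb E\psi(v_1))^m$, summed over the characters of $\mathbb V$.

*Degrees up to $2r$.* Choose a power of two $Q\in(J,2J]$. Draw $z_1,\dots,z_J$ uniformly without replacement from $\mathbb F_Q\setminus\{0\}$, and set $v_l=h_r(z_l)$. When $r=0$, this space is trivial and the gain is $1$. The BCH bound gives $\Gamma_1(m)=0$ for $1\le m\le2r$.

With probability at least $1-m^2/Q$, a list of $m$ independent uniform elements of $\mathbb F_Q$ has distinct nonzero entries. Conditioning on this event and applying the Weil bound gives
$$\Gamma_1(m)\le\frac{1+Q^r(2r/\sqrt Q)^m}{1-m^2/Q}=1+o(1),$$
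uniformly over $2r+1\le m\le J^{1/3}$.

*Degree $2r+1$.* Let $Q'$ be a large power of two that does not depend on $J$. Split $\mathbb F_{Q'}$ into $V_0$ and $V_1$ according to the value of $\operatorname{Tr}(z^{4r+3})$. Let $v'_l$ be i.i.d. copies of $h_{2r+1}(z)+h_{2r+1}(z')$, where $z\in V_0$ and $z'\in V_1$ are independent and uniform.

In a sum of $2r+1$ such vectors, some element of $V_1$ occurs an odd number of times, and $0\notin V_1$. After removing zeros and repeated pairs, a nonempty set of at most $4r+2$ elements remains. The BCH bound gives $\Gamma_2(2r+1)=0$.

The indicators of $V_0$ and $V_1$ are $\frac12(1\pm(-1)^{\operatorname{Tr}z^{4r+3}})$. By the Weil bound, each set has size $Q'/2+O_r(\sqrt{Q'})$, and each nontrivial character of $h_{2r+1}(z)$ sums to $O_r(\sqrt{Q'})$ over it. Thus $|\mathbb E\psi(v_1')|\le C_r/Q'$ for nontrivial $\psi$. For $Q'$ large enough and all $m\ge2r+2$,
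$$\Gamma_2(m)\le1+(Q')^{2r+1}(C_r/Q')^{2r+2}\le1+\eta/2.$$

*Combining the two.* Take the two sequences independent. The pairs $(v_l,v'_l)$ lie in a space of size $n_0=Q^r(Q')^{2r+1}$ and have gain $\Gamma=\Gamma_1\Gamma_2$. This gain vanishes for $1\le m\le2r+1$, is at most $1+\eta$ for $1\le m\le J^{1/3}$, and never exceeds $n_0$.

Choose $\rho\in(0,1)$ with $1-\rho^{4r+2}\le\eta$. Index the vectors by the $n_0$ characters $\psi$ of the product space, and set
$$y_\psi(l)=\epsilon_l\,\zeta_{\psi,l}\,\psi(v_l,v'_l).$$
Here the $\epsilon_l$ are uniform signs and the $\zeta_{\psi,l}$ are signs of mean $\rho$, all independent. The signs $\epsilon_l$ give uniformity and orthogonality. For $|A|=m\ge1$, separating the diagonal terms gives
$$\mathbb EW_A^2=n_0\big[1+\rho^{2m}(\Gamma(m)-1)\big].$$
This proves the claim for $m\le J^{1/3}$. For larger $m$, it follows from $\rho^{2J^{1/3}}n_0\to0$. ∎

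### B.5. The Upper Bound

**Lemma 9** *Let $d^r\ll n\ll d^{r+1}$. If $\nu$ is feasible for (1) and finitely supported, then*
$$\limsup\ n\inf_X\mathrm{MMD}^2(q,p)\le\int R_r\,d\nu.$$

**Proof.** Fix $\eta\in(0,1)$.

*Gaussians from signs.* Let $y$ be uniform on $\{\pm1\}^L$, and let $\omega$ be an independent uniform variable. The quantile coupling with $L^{-1/2}\sum_ly(l)$ gives an exactly standard normal variable $Z=z_L(y,\omega)$. By the central limit theorem and equality of second moments, the two coupled variables have $L^2$ distance tending to zero. Hence
$$c_L:=\sum_{l=1}^L(\mathbb E[y(l)Z])^2\to1\qquad(L\to\infty).$$

*One block.* Fix a finite atom $s$ of $\nu$. Apply Lemma 8 with $J=Ld$, and cut each $y_i$ into $d$ strings $y_i^a$ of length $L$. With independent $\omega_{i,a}$, set
$$x_i=\big(\sqrt{s\ell_a}\,z_L(y_i^a,\omega_{i,a})\big)_{a=1}^d.$$
Each $x_i$ has law $\mathcal N(0,s\operatorname{diag}\ell)$.

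Let $\Phi(x)=k(x,\cdot)$, a unit vector in the reproducing kernel Hilbert space. Expand
$$\mathbb E[\Phi(x_i)\mid y_i=y]=\sum_AF_A\chi_A(y).$$
Given all the signs, the particles are independent. Lemma 8 and $\sum_A\|F_A\|^2\le1$ therefore give
$$\begin{aligned}\mathbb E\Big\|\sum_i(\Phi(x_i)-F_\emptyset)\Big\|^2&=n_0\Big(1-\sum_A\|F_A\|^2\Big)+\sum_{A\ne\emptyset}\mathbb EW_A^2\,\|F_A\|^2\\&\le n_0\Big(1+\eta-\sum_{|A|\le2r+1}\|F_A\|^2\Big).\end{aligned}\tag{6}$$

For independent copies $(y,x)$ and $(y',x')$, we have $\|F_A\|^2=\mathbb E[\chi_A(y)\chi_A(y')k(x,x')]$. This factorizes over the $d$ coordinates into nonnegative factors. If $A$ misses string $a$, the factor is $(1+2s\ell_a)^{-1/2}\ge e^{-s\ell_a}$. If $A$ meets string $a$ only at position $l$, the factor is
$$\mathbb E\big[y(l)y'(l)e^{-s\ell_a(Z-Z')^2/2}\big]=s\ell_a(\mathbb E[y(l)Z])^2+O(s^2\ell_a^2).$$
Keeping only the sets that meet each string at most once, we get
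$$\sum_{|A|=m}\|F_A\|^2\ge e^{-s}s^m(c_L-o(1))^m\sum_{a_1<\dots<a_m}\ell_{a_1}\cdots\ell_{a_m}\longrightarrow\frac{e^{-s}(sc_L)^m}{m!}.$$
The limit uses $\sum_a\ell_a=1$ and $\ell_1\to0$. For a large fixed $L$ and all large $d$, the right side of (6) is therefore at most $n_0(R_r(s)+2\eta)$.

*All particles.* For each finite atom $s$, take $\lfloor n\nu(\{s\})/n_0\rfloor$ independent blocks. Since $n_0=O(d^r)=o(n)$, this leaves $n\nu(\{\infty\})+o(n)$ particles. Draw those independently from the normalized remainder of $p_\nu$, so that $\mathbb Eq=p_\nu$ exactly. Each of them contributes variance at most $1=R_r(\infty)$. Adding variances,
$$n\,\mathbb E\,\mathrm{MMD}^2(q,p_\nu)\le\int R_r\,d\nu+2\eta+o(1).$$
Some realization satisfies the same bound. By Lemma 7, $\mathrm{MMD}(p_\nu,p)=o(n^{-1/2})$. Apply the triangle inequality and let $\eta\to0$. ∎

### B.6. Proof of Theorem 2 and Corollary 3

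**Theorem 2.** By Proposition 1 and Lemma 9, a near-optimal sequence has $\limsup n\,\mathrm{MMD}^2\le\int R_r\,d\mu_r$. Let $\nu$ be a subsequential weak limit of $\nu_X$. Since $d^r/n\to0$, inequality (3) shows that $\nu$ is feasible. Along that subsequence, (4) gives
$$\int R_r\,d\nu\le\liminf n\,\mathrm{MMD}^2\le\limsup n\,\mathrm{MMD}^2\le\int R_r\,d\mu_r.$$
Uniqueness forces $\nu=\mu_r$ and equality throughout. Compactness gives convergence of the whole sequence. ∎

**Corollary 3(a).** The law $\mu_r$ has an atom of mass at least $1/(r+2)$. Short intervals around that atom have asymptotically at least this mass under $\nu_X$, and arbitrarily small mass under $\mu$. Such an interval corresponds to a difference of two balls, or to the complement of one. At least half of the discrepancy must occur on one ball.

**Corollary 3(b).** We follow Diaconis and Freedman (1984). Let $f$ be continuous with compact support. For a scalar standard normal $Z$, the map $u\mapsto\mathbb Ef(\sqrt uZ)$ is continuous on $[0,\infty]$ and vanishes at $\infty$. So the mean of $n^{-1}\sum_if(\xi\cdot x_i)$ has the claimed limit.

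Its variance is the average over pairs of $\operatorname{Cov}(f(\xi\cdot x_i),f(\xi\cdot x_j))$. Pairs with $\max(u_i,u_j)>M$ contribute $O(M^{-1/2})$. For the other pairs, the covariance is uniformly small when $|x_i\cdot x_j|$ is small. By (5), $\|q\|_>\to0$. Since $T>0$ away from zero, the fraction of pairs with $u_i,u_j\le M$ and $|x_i\cdot x_j|>\delta$ tends to zero for every $\delta>0$. Hence the variance tends to zero. The two mixtures differ by uniqueness of Laplace transforms.

**Corollary 3(c).** Independent sampling shows that $\inf_X\mathrm{MMD}^2\le1/n$. By (3), any limit $\nu$ then satisfies the constraints for all $j$. The analytic function $\mathcal L$ of Lemma 7 thus vanishes identically, so $\nu=\mu$. Since $\mu$ has no atoms, the distribution functions converge uniformly. ∎

### B.7. Proof of Proposition 5

We have $\mathrm{MMD}_\pi^2=\int\mathrm{MMD}_\theta^2\,\pi(d\theta)$, and each $\theta$ reduces to $\theta=1$ by rescaling.

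(a) Consider (1) with cost $\int R_r(\theta u)\,\pi(d\theta)$ and constraint functions $f_j(\theta u)$, for $j\le r$ and $\theta\in\operatorname{supp}\pi$. The supporting function $g$ of Appendix B.1 is now a combination of at most $3H(r+1)+1$ terms $u^je^{-cu}$, with consecutive powers $j=0,1,\dots$ for each exponent $c$. It is nonzero, because the terms of degree $2r+1$ in the cost cannot be cancelled by constraint functions.

By Rolle's theorem and induction, such an exponential polynomial has at most $3H(r+1)$ real zeros. Every minimizer is therefore supported on at most $3H(r+1)+1$ points of $[0,\infty]$. The random configuration of Lemma 9 works for all $H$ bandwidths at once when $L$ is large. The proof of Theorem 2 then shows that every limiting profile is a minimizer.

(b) Near-optimality gives $\mathrm{MMD}_\pi\to0$. Apply (3) with $j=0$ for each $\theta$, and use Fatou's lemma. Any limit $\nu$ satisfies $\int e^{-\theta u/2}\,d(\nu-\mu)=0$ for $\pi$-almost every $\theta$. By analyticity this holds for all $\theta>0$, so $\nu=\mu$. ∎

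## Appendix C. Proof of Theorem 4

We keep the scaling of Appendix B. Let $K_{ij}=k(x_i,x_j)$ and $D=\operatorname{diag}(K\mathbf 1)$. Up to an additive constant, $\frac{n^2}2\mathrm{MMD}^2$ equals
$$\mathcal E=\frac12\sum_{i,j}K_{ij}-n\sum_i\int m_s(x_i)\,\mu(ds),$$
where
$$m_s(x)=(\det P_s)^{1/2}e^{-x^\top P_sx/2},\qquad P_s=(I+s\operatorname{diag}\ell)^{-1}.$$
Let $e$ be a unit vector orthogonal to all particles, and let $z\in\mathbb R^n$. The second derivative of $\mathcal E$ along $x_i+tz_ie$, at $t=0$, is
$$z^\top(K-D)z+n\sum_iz_i^2\int m_s(x_i)\big[e^\top P_se-(e^\top P_sx_i)^2\big]\mu(ds).\tag{7}$$

### C.1. Collapse of the Lower Eigendirections

Suppose $\ell_a<\ell_{n+1}$, and let $z_i$ be the $a$-th coordinate of $x_i$. Multiply the stationarity equation for that coordinate by $z_i$ and sum over $i$:
$$z^\top(K-D)z+n\sum_iz_i^2\int\frac{m_s(x_i)}{1+s\ell_a}\,\mu(ds)=0.$$
The span of the first $n+1$ eigenvectors contains a unit vector $e$ orthogonal to all particles, and $e^\top P_se\le(1+s\ell_{n+1})^{-1}$. Since $\mu\ne\delta_0$, expression (7) is negative unless $z=0$. This proves (a).

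### C.2. Structure of Isotropic Stable Points

Now let $\Sigma=I_d$, and write $w_*=\mathbb Ee^{-S/2}\in(0,1)$. The positive constants $c,C$ below do not depend on $d$, and $d$ is taken large.

**Existence.** Take a minimizing sequence in which each particle either converges or escapes to infinity. Suppose some escape. The limiting energy is then at least the value obtained by deleting the interactions of the escaping particles with all other particles and with the target.

Put one escaping particle back at radius $t$, orthogonal to the converging ones, and keep the rest far apart. This adds at most $ne^{-t^2/2}$ in repulsion. Its attraction to the target has a strictly slower Gaussian decay, so the energy drops for large $t$, a contradiction. A global minimizer therefore exists, and it is stable.

**Stationarity in matrix form.** We have $\nabla\int m_s(x)\,\mu(ds)=-b(\|x\|^2)x$, where
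$$b(u)=\int(1+s/d)^{-d/2-1}\exp\Big(-\frac{u}{2(1+s/d)}\Big)\mu(ds).$$
The function $b\le1$ is decreasing, and it tends to zero as $u\to\infty$ uniformly in $d$. Set
$$b_i=b(u_i),\quad \bar b=\frac1n\sum_ib_i,\quad a_i=\frac{b_i}{\sqrt{\bar b}},\quad \beta(u)=\log\frac{b(u)}{\sqrt{\bar b}}+\frac u2,\quad \beta_i=\beta(u_i).$$
Up to a constant, $\beta$ is the log moment generating function of the nonnegative variable $s/(2(d+s))$ under a tilt of $\mu$. It is therefore increasing and convex. Dominated convergence gives, uniformly for bounded $u$,
$$b(u)e^{u/2}\to w_*,\qquad d\,\beta'(u)\to\frac{\mathbb E[Se^{-S/2}]}{2w_*}>0.\tag{8}$$

Let $M=K-D+n\operatorname{diag}(b_i)$, and view $X$ as an $n\times d$ matrix. Stationarity says that $MX=0$, and (7) gives $M\succeq0$. Since $(M\mathbf 1)_i=nb_i$, the Cauchy–Schwarz inequality gives
$$N:=M-aa^\top=M-\frac{M\mathbf 1\mathbf 1^\top M}{\mathbf 1^\top M\mathbf 1}\succeq0.$$
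Also $N\mathbf 1=0$, $NX=0$ and $a^\top X=0$.

For $i\ne j$, the entry $N_{ij}=K_{ij}-a_ia_j$ has the same sign as
$$\lambda_{ij}:=\log\frac{K_{ij}}{a_ia_j}=x_i\cdot x_j-\beta_i-\beta_j.$$
Using $N\mathbf 1=0$, $NX=0$ and $u_i-2\beta_i=-2\log a_i$, we obtain
$$0\le\Delta_i:=\sum_{j\ne i}N_{ij}\lambda_{ij}=2N_{ii}\log a_i-\sum_jN_{ij}\beta_j.\tag{9}$$

**All $a_j$ are at most one.** Suppose not. Then $\beta(0)>0$, so every $\beta_j$ is positive. Let $i$ be a particle of largest norm. We have $u_i>0$, since otherwise every $a_j=\sqrt{b(0)}<1$.

Sum the inequality $K_{ij}\lambda_{ij}\ge N_{ij}$ over $j\ne i$. Since $\sum_{j\ne i}K_{ij}\,x_i\cdot x_j=-M_{ii}u_i$, this gives
$$N_{ii}\ge M_{ii}u_i=(N_{ii}+a_i^2)u_i.$$
Thus $u_i<1$ and $N_{ii}\ge a_i^2u_i$.

All squared norms are now below one, so (8) yields
$$c\le a_j\le C,\qquad a_i\le\sqrt{b(0)}\le1-c,\qquad|\beta_j-\beta_i|\le Cu_i/d.$$
Moreover, $N_{ij}^2\le\max(K_{ij},a_ia_j)\,N_{ij}\lambda_{ij}$. By Cauchy–Schwarz,
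$$\Big|\sum_jN_{ij}\beta_j\Big|=\Big|\sum_{j\ne i}N_{ij}(\beta_j-\beta_i)\Big|\le\frac{Cu_i\sqrt{n\Delta_i}}d\le\Delta_i+\frac{C^2nu_i^2}{d^2}.$$
Inserting this in (9) gives
$$cu_i\le2N_{ii}|\log a_i|\le C^2nu_i^2/d^2.$$
This is impossible for large $d$, because $0<u_i<1$ and $n<d$.

**The matrix $N$ vanishes.** Summing (9) over $i$ gives $\sum_i\Delta_i=2\sum_iN_{ii}\log a_i\le0$. Every product $N_{ij}\lambda_{ij}$ is therefore zero, so $x_i\cdot x_j=\beta_i+\beta_j$ for all $i\ne j$.

Put $A=\sum_ja_j=n\sqrt{\bar b}$ and $B=\sum_ja_j\beta_j$. Taking the inner product of $\sum_ja_jx_j=0$ with $x_i$ gives
$$A\beta_i+B=2a_i\log a_i.\tag{10}$$

### C.3. Computing the Limit as $d,n\to\infty$

The right side of (10) lies in $[-2/e,0]$. Averaging (10) with weights $a_i/A$ gives $B\in[-1/e,0]$, and hence $|A\beta_i|\le1$.

Since $B\le0$, some $\beta_j$ is nonpositive, so $\beta(0)\le0$. This means $\sqrt{\bar b}\ge b(0)\ge c$. Therefore $A\ge cn$ and $\beta_i=O(1/n)$ for all $i$. The bound $\bar b\ge c^2$ also shows that at least one $u_j$ is bounded. By convexity and (8), $\beta'\ge c/d$ everywhere. So $|u_i-u_j|=O(d/n)$, and all norms are bounded.

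It follows that $a_i=e^{-u_i/2}+o(1)$, uniformly in $i$. From $\beta_i\to0$ and (8), we get $A/n=\sqrt{\bar b}\to w_*$. This is the identity $\int e^{-u/2}\,d\nu=w_*$. Again by (8),
$$A(\beta_i-\beta(0))=\kappa u_i+o(1).$$
Equation (10) becomes
$$\Psi(u_i)=-B-A\beta(0)+o(1),$$
uniformly in $i$. Thus every limiting profile is supported on one level set of $\Psi$. Since $\Psi''=(u/4-1)e^{-u/2}$ has a single zero, such a set has at most three points.

Finally, $\Psi'\ge\kappa-e^{-2}$, with equality only at $u=4$. If $\kappa\ge e^{-2}$, then $\Psi$ is strictly increasing, so all $u_i$ converge uniformly to $-2\log w_*$. The weights $a_i$ then converge uniformly to $w_*$, and $\sum_ia_ix_i=0$ forces $\|n^{-1}\sum_ix_i\|\to0$. In the original coordinates, the dimension-averaged variance therefore tends to $-2\log\mathbb Ee^{-S/2}$. ∎
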